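\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The Conductance Lower Bound of Structural Entropy: A Proof by Sharing, Climbing, and Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\it structural entropy} $\cH(G)$ of a graph measures the uncertainty in a step of random walk that remains under the best hierarchical encoding of the vertices. Li \cite{L2020} proved that every connected graph satisfies $\cH(G)\geq\Phi(G)(\cH^1(G)-1)$, where $\Phi(G)$ is the conductance and $\cH^1(G)$ is the Shannon entropy of the normalized degrees. We prove this theorem in a few lines from the definitions. The proof {\it shares} the cost of each tree node among its vertices, {\it climbs} from a single vertex towards the root, and {\it stops} as soon as half of the volume is exceeded. It needs no lemma and produces no error term. It also shows that the inequality holds vertex by vertex, and that one half can be replaced by any other threshold. By a separate argument, we show that the best constant in place of $1$ is $\log_2(e/2)$.
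\end{abstract}

\section{Introduction}\label{sec:int}

Shannon's entropy \cite{S1948} is a function of a probability distribution, and takes no account of relations among the outcomes. Brooks \cite{B2003} asked for a measure of the information carried by a structure. For graphs, Li and Pan \cite{LP2016} proposed such a measure. They arrange the vertices of $G$ in a hierarchy $T$, called an {\it encoding tree}, assign to it a cost $\cH^T(G)$, and call the least cost $\cH(G)$ the {\it structural entropy} of $G$. The trivial hierarchy of a simple graph costs $\cH^1(G)$, the Shannon entropy of the normalized degrees.

Li \cite{L2020} based a model of learning on the saving $\cH^1(G)-\cH(G)$. The main theorem of that paper, \cite[Theorem 4.1]{L2020}, limits the saving in terms of the conductance:
\begin{equation}\label{eqn:main}
\cH(G)\geq\Phi(G)\cdot(\cH^1(G)-1).
\end{equation}
A conductance bound for trees of height two goes back to \cite{LP2016}. For trees of arbitrary height, Li's proof is the only complete one known to us.

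A shorter argument was given by Sun et al.\ \cite{S+2024} for the inequality $\cH^T(G)\geq\Phi(G)\cH^1(G)$, which is also stated by Zeng et al.\ \cite[Lemma 3]{Z+2025}. The argument of \cite{S+2024} assumes that no node other than the root holds more than half of the volume. This assumption does lose generality: the inequality is false for the path on three vertices (Section \ref{sec:limits}). The large nodes are thus the real obstacle to proving (\ref{eqn:main}), and most of Li's proof is spent on them.

In this paper, we prove (\ref{eqn:main}) using nothing about the costs of the large nodes except that they are nonnegative. The ingredients have precedents. The distinction between small and large nodes is Li's. Logarithms of volume ratios are summed along tree paths in \cite{L2020}, and by Pan, Zheng and Fan \cite[Theorem 2.1]{PZF2021}, who distribute $\cH^T(G)$ over the edges of $G$. Cutting a hierarchy at a size threshold was used by Charikar and Chatziafratis \cite{CC2017} to analyze Dasgupta's clustering cost. Our contribution is to distribute $\cH^T(G)$ over the vertices, and to cut the path of each vertex before summing along it.

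Section \ref{sec:overview} compares the two proofs. Section \ref{sec:entropy} gives the definitions and the whole of the new proof. Section \ref{sec:consequences} draws two consequences, Section \ref{sec:limits} determines the best additive constant, and Section \ref{sec:con} concludes.

\section{Overview of the Proof}\label{sec:overview}

Call a tree node {\it small} if it holds at most half of the volume, and {\it large} otherwise. The proof in \cite{L2020} has five steps:

\begin{enumerate}
\item [(1)] Bound the cut of each small node by conductance.
\item [(2)] Bound the cut of each large node through its complement, and rewrite the result as a main term minus an error.
\item [(3)] Show that the large nodes lie on one branch.
\item [(4)] Estimate the total error by a telescoping product along this branch.
\item [(5)] Identify the sum of the main terms with $\cH^1(G)$. This is an additivity theorem, proved separately in \cite[Theorem 5.1]{L2020}.
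\end{enumerate}

We keep step (1), which is the definition of conductance, and replace steps (2)--(5) by one telescoping sum. The reason is that the small nodes already pay for the whole bound. While we climb through the small nodes containing a vertex $v$, the fraction of the volume grows from the stationary probability $p_v$ to more than $1/2$. This is more than $\log_2(1/p_v)-1$ doublings, and each doubling costs at least $\Phi(G)$.

\section{Structural Entropy of Graphs}\label{sec:entropy}

Throughout, $G=(V,E)$ is a finite, undirected and connected graph with at least two vertices. Edges may have positive weights, in which case they are counted by weight. We write $d_v$ for the degree of $v$. For $S\subseteq V$, we put $\vol(S)=\sum_{v\in S}d_v$, and let $E(S,\bar S)$ be the set of edges between $S$ and its complement. Finally, $p_v=d_v/\vol(V)$.

\subsection{Encoding tree of a graph}

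\begin{definition} (Encoding tree, Li and Pan \cite{LP2016})
An encoding tree of $G$ is a finite rooted tree $T$ in which each node $\alpha$ carries a nonempty set $T_\alpha\subseteq V$, such that:
\begin{enumerate}
\item [(i)] The root $\lambda$ carries $V$.
\item [(ii)] Each inner node $\alpha$ has at least two children, and their sets partition $T_\alpha$.
\item [(iii)] Each leaf carries a single vertex.
\end{enumerate}
We write $\alpha^-$ for the parent of $\alpha$, $V_\alpha=\vol(T_\alpha)$, and $g_\alpha=|E(T_\alpha,\overline{T_\alpha})|$.
\end{definition}

Thus the nodes whose sets contain a given vertex $v$ form the path from the leaf of $v$ to the root.

\subsection{Structural entropy and conductance}

\begin{definition} (Structural entropy, Li and Pan \cite{LP2016})
For an encoding tree $T$ of $G$, let
\[
\cH^T(G)=\sum_{\alpha\neq\lambda}\frac{g_\alpha}{V_\lambda}\log_2\frac{V_{\alpha^-}}{V_\alpha}.
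\]
The structural entropy and the one-dimensional structural entropy of $G$ are
\[
\cH(G)=\min_T\cH^T(G)\qquad\text{and}\qquad \cH^1(G)=\sum_{v\in V}p_v\log_2\frac1{p_v}.
\]
\end{definition}

\begin{definition} (Conductance)
The conductance of $G$ is
\[
\Phi(G)=\min_{\emptyset\neq S\subsetneq V}\frac{|E(S,\bar S)|}{\min\{\vol(S),\vol(\bar S)\}}.
\]
\end{definition}

\subsection{The lower bound}

\begin{theorem} (Conductance lower bound, Li \cite{L2020})\label{thm:main}
Every encoding tree $T$ of $G$ satisfies
\[
\cH^T(G)\geq\Phi(G)\cdot(\cH^1(G)-1).
\]
Hence $\cH(G)\geq\Phi(G)\cdot(\cH^1(G)-1)$.
\end{theorem}

\begin{proof}
Since $\sum_{v\in T_\alpha}p_v=V_\alpha/V_\lambda$, we have
\[
\cH^T(G)=\sum_{v\in V}p_v\,h(v),\qquad\text{where}\quad
h(v)=\sum_{\alpha\neq\lambda:\ v\in T_\alpha}\frac{g_\alpha}{V_\alpha}\log_2\frac{V_{\alpha^-}}{V_\alpha}.
\]
Fix $v$, and let $\beta$ be the first node on the path from its leaf to the root with $V_\beta>V_\lambda/2$. The nodes $\alpha$ that precede $\beta$ have $V_\alpha\leq V_\lambda/2$, so $g_\alpha/V_\alpha\geq\Phi(G)$, and their logarithms telescope to $\log_2(V_\beta/d_v)$. The other terms of $h(v)$ are nonnegative. Therefore
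\begin{equation}\label{eqn:vertex}
h(v)\geq\Phi(G)\log_2\frac{V_\beta}{d_v}\geq\Phi(G)\Bigl(\log_2\frac1{p_v}-1\Bigr).
\end{equation}
Multiply by $p_v$ and sum over $v$.
\end{proof}

[{\it Remark}: The node $\beta$ exists because the root qualifies. If the leaf itself qualifies, which requires a loop at $v$, then the telescoping sum is empty and $\log_2(V_\beta/d_v)=0$. So no case needs separate treatment.]

\section{Compressing Information and Small Sets}\label{sec:consequences}

The proof of Theorem \ref{thm:main} stops at half of the volume. Stopping elsewhere gives two further results.

\subsection{Climbing to the root}

Li \cite{L2020} defines the {\it compressing information} and the {\it decoding information} of $G$ given by $T$ as
\[
\mathcal{C}^T(G)=\sum_{\alpha\neq\lambda}\frac{V_\alpha-g_\alpha}{V_\lambda}\log_2\frac{V_{\alpha^-}}{V_\alpha}
\qquad\text{and}\qquad
\mathcal{D}^T(G)=\cH^1(G)-\cH^T(G).
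\]

\begin{corollary} (Compressing and decoding, Li \cite{L2020})\label{cor:decoding}
Every encoding tree $T$ of $G$ satisfies
\[
\mathcal{C}^T(G)=\mathcal{D}^T(G)\leq(1-\Phi(G))\cdot\cH^1(G)+\Phi(G).
\]
\end{corollary}

\begin{proof}
Telescoping along the whole path of each vertex gives
\begin{equation}\label{eqn:additive}
\sum_{\alpha\neq\lambda}\frac{V_\alpha}{V_\lambda}\log_2\frac{V_{\alpha^-}}{V_\alpha}
=\sum_{v\in V}p_v\sum_{\alpha\neq\lambda:\ v\in T_\alpha}\log_2\frac{V_{\alpha^-}}{V_\alpha}
=\sum_{v\in V}p_v\log_2\frac{V_\lambda}{d_v}=\cH^1(G).
\end{equation}
This proves the equality. The inequality is Theorem \ref{thm:main}.
\end{proof}

Maximizing over the relevant class of trees recovers Theorems 6.1, 6.3 and 6.4 of \cite{L2020}.

\subsection{Stopping at another threshold}

Li \cite[Section 6.3]{L2020} notes that (\ref{eqn:main}) is weak when $\Phi(G)$ is small, and asks for better bounds. The new proof gives one for graphs whose small sets expand well.

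\begin{theorem} (Small-set lower bound)\label{thm:small}
Let $0<\theta<1$ and $\phi\geq0$. Suppose that $|E(S,\bar S)|\geq\phi\cdot\vol(S)$ whenever $\vol(S)\leq\theta\cdot\vol(V)$. Then
\[
\cH(G)\geq\phi\cdot\Bigl(\cH^1(G)-\log_2\frac1\theta\Bigr).
\]
\end{theorem}

\begin{proof}
In the proof of Theorem \ref{thm:main}, let $\beta$ be the first node with $V_\beta>\theta V_\lambda$. The nodes preceding it have $g_\alpha/V_\alpha\geq\phi$, so $h(v)\geq\phi\log_2(V_\beta/d_v)\geq\phi\log_2(\theta/p_v)$. Multiply by $p_v$ and sum.
\end{proof}

For example, the $k$-dimensional hypercube $Q_k$ has $\cH^1(Q_k)=k$, and a half-cube shows that $\Phi(Q_k)\leq1/k$. The right side of (\ref{eqn:main}) is therefore less than $1$. The edge-isoperimetric inequality \cite{H1964} states that $|E(S,\bar S)|\geq|S|\log_2(2^k/|S|)$ for every nonempty vertex set $S$ of $Q_k$. So Theorem \ref{thm:small} applies with $\theta=2^{-k/2}$ and $\phi=1/2$, and gives $\cH(Q_k)\geq k/4$.

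\section{Theoretical Limitations of the Lower Bound}\label{sec:limits}

The constant $1$ in (\ref{eqn:main}) can be reduced, but not to $0$. Nothing in this section is needed for Theorem \ref{thm:main}.

\begin{proposition} (Stars)\label{pro:star}
The star $G_m$ with $m$ edges has $\Phi(G_m)=1$, and has an encoding tree $T$ with
\begin{equation}\label{eqn:star}
\cH^1(G_m)-\cH^T(G_m)=\sum_{j=0}^{m-1}\frac jm\log_2\Bigl(1+\frac1{m+j}\Bigr).
\end{equation}
This quantity tends to $\log_2(e/2)$ as $m\to\infty$.
\end{proposition}

\begin{proof}
In any cut, the side without the center has some number $s\leq m$ of vertices. Its volume is $s$, out of a total of $2m$, and $s$ edges leave it. Hence $\Phi(G_m)=1$.

Let $u_0$ be the center, let $u_1,\dots,u_m$ be the other vertices, and put $S_j=\{u_0,\dots,u_j\}$. Let $T$ have root $S_m$, and let $S_j$ have the children $S_{j-1}$ and $\{u_j\}$ for $1\leq j\leq m$. The set $S_j$ has volume $m+j$ and cut $m-j$, and singletons contribute nothing to $\mathcal{C}^T(G_m)$. So (\ref{eqn:star}) is the equality in Corollary \ref{cor:decoding}. Since $\ln(1+\frac1{m+j})=\frac1{m+j}+O(m^{-2})$ uniformly in $j$, the sum tends to
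\[
\frac1{\ln2}\int_0^1\frac{t}{1+t}\,dt=\frac{1-\ln 2}{\ln 2}=\log_2\frac e2.\qedhere
\]
\end{proof}

For $m=2$, the graph is the path on three vertices, the tree has height two, and
\[
\cH^T(G_2)=\tfrac32-\tfrac12\log_2\tfrac43<\tfrac32=\Phi(G_2)\cH^1(G_2).
\]
This is the counterexample announced in Section \ref{sec:int}.

Stars are asymptotically the worst case. To show this, we do have to count the large nodes. We use Li's decomposition \cite{L2020}, with a sharper estimate of its error term $\Delta$.

\begin{theorem} (Optimal additive constant)\label{thm:sharp}
The least $c$ such that $\cH(G)\geq\Phi(G)\cdot(\cH^1(G)-c)$ for every $G$ is $c=\log_2(e/2)=0.4426\ldots$
\end{theorem}

\begin{proof}
Proposition \ref{pro:star} excludes every smaller $c$. Conversely, let $T$ be an encoding tree of $G$, and put $x_\alpha=V_\alpha/V_\lambda$. For $\alpha\neq\lambda$ we have
\[
g_\alpha/V_\lambda\geq\Phi(G)\min\{x_\alpha,1-x_\alpha\}=\Phi(G)\bigl(x_\alpha-\max\{2x_\alpha-1,0\}\bigr).
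\]
By (\ref{eqn:additive}), it follows that
\[
\cH^T(G)\geq\Phi(G)\cdot(\cH^1(G)-\Delta),\qquad\text{where}\quad
\Delta=\sum_{\alpha\neq\lambda:\ x_\alpha>1/2}(2x_\alpha-1)\log_2\frac{x_{\alpha^-}}{x_\alpha}.
\]
The parent of a large node is large, and no node has two large children. So the large nodes form a path descending from the root, with values $1=x_0>\cdots>x_r>1/2$, say. The inequality $\ln t\leq t-1$ gives $x_i\ln(x_{i-1}/x_i)\leq x_{i-1}-x_i$ and $\ln(2x_r)\leq2x_r-1$. Therefore
\[
\Delta\ln2=\sum_{i=1}^r(2x_i-1)\ln\frac{x_{i-1}}{x_i}\leq2(1-x_r)+\ln x_r\leq1-\ln2,
\]
that is, $\Delta\leq\log_2(e/2)$.
\end{proof}

\section{Conclusions and Discussion}\label{sec:con}

Li's lower bound is the average of the inequalities (\ref{eqn:vertex}), each of which concerns one vertex and one path of the encoding tree. The subtracted bit is the last doubling of volume, from half of the graph to all of it, where conductance no longer bounds $g_\alpha/V_\alpha$ from below by $\Phi(G)$. Leaving out this doubling removes the analysis of the large nodes at no cost to the theorem. Analyzing them can improve the constant from $1$ to $\log_2(e/2)$, and no further.

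\end{document}
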